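# Almost Surely Efficient Prediction of a Gaussian Random Field with a Misspecified Covariance Function

Claude

*Autonomous unpublished manuscript*

Kriging with a wrong covariance function is known to be asymptotically efficient in mean square if the wrong covariance, measured against the true one, is a multiple of an invertible operator $I+T$ with $T$ compact. For such pairs, and for Gaussian fields, we determine when it is also efficient conditionally on the data, for almost every realization. Let $\delta_k$ be the distance between the $k$th positive and $k$th negative eigenvalues of $T$. For a fixed predictand and any nonrandom sequence of observations that predicts it consistently, the upper limit of the ratio of conditional mean squared errors is a constant, which we identify. It is at most $1+\frac12\limsup\delta_k^2\log k$, and suitable linear observations attain this bound. Over all such sequences, $\delta_k^2\log k\to0$ is therefore necessary and sufficient for almost sure efficiency, whereas equivalence of the Gaussian measures requires $\sum\delta_k^2<\infty$. If the mean is known and arbitrary linear observations may be chosen in the light of the data, equivalence up to a scale factor becomes necessary. For a Matérn field with known mean and a misspecified range, kriging of a spatial integral is efficient under all dense sequential choices of sites exactly in dimensions $d\le3$.

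*Key words and phrases.* Kriging, merging of opinions, sequential design, equivalence of Gaussian measures.

## 1. Introduction

Let $z(\cdot)$ be a random field on a bounded region $R\subset\mathbb R^d$, with mean $\beta'f(\cdot)$ and covariance function $K_0$. Suppose that $z(x)$ is predicted from $z(x_1),\ldots,z(x_N)$ by kriging with another covariance function $K_1$. Write $e_i(N)$ for the error of the best linear unbiased predictor under $K_i$, and $V_i$ for variance under $K_i$.

Stein (1988) called $K_0$ and $K_1$ *compatible* if their Gaussian measures are mutually absolutely continuous. He proved that compatibility and $V_0(e_0(N))\to0$ imply

$$V_0(e_1(N))/V_0(e_0(N))\to1. \tag{1}$$

Stein (1990) made (1) uniform over predictands. Stein (1993) obtained it for a class of stationary fields when the ratio of the spectral densities has a positive limit.

The most complete general result is that of Kirchner and Bolin (2022). They proved that (1) holds uniformly over predictands, for all sequences of linear observations that determine the field, if and only if $K_1$ is a multiple of an invertible compact perturbation of $K_0$. This is condition (3) below. Bolin and Kirchner (2023) worked out the condition for fractional-order models, and Bevilacqua and Araya (2026) treated transformed Gaussian fields.

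These results average over all realizations, and they fix the sites in advance. In practice there is one realization, and later sites are often chosen after earlier values have been seen. We therefore study

$$Q_N=\frac{E_0\{e_1(N)^2\mid\text{data}\}}{E_0\{e_0(N)^2\mid\text{data}\}} \tag{2}$$

for Gaussian fields. For compatible covariances and a known mean, $Q_N\to1$ almost surely by the merging theorem of Blackwell and Dubins (1962); see Stein (1999, Section 4.4). That argument needs absolute continuity. Weaker kinds of merging can occur without it [Kalai and Lehrer (1994) and Lehrer and Smorodinsky (1996)], but we know of no criterion for (2) beyond the compatible case.

We find the exact criteria. Let $\delta_k$ be the spread of the eigenvalues of the perturbation, defined in Section 2. Among pairs satisfying (3), and with arbitrary linear observations allowed, the position is as follows.

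| Kind of efficiency | Exact condition | Source |
|---|---|---|
| Mean square, nonrandom designs | $\delta_k\to0$, which is part of (3) | Kirchner and Bolin (2022) |
| Almost sure, nonrandom designs | $\delta_k^2\log k\to0$ | Theorem 1 |
| Almost sure, sequential designs, known mean | $\sum\delta_k^2<\infty$ | Theorem 2 |

The last condition is compatibility up to a scale factor. Theorem 1 thus weakens the hypothesis of Stein's theorem and, for Gaussian fields, strengthens its conclusion. It also evaluates $\limsup Q_N$ when efficiency fails.

Section 2 contains these theorems and two more on sequential point observations, one for spectral densities with power tails and one for the exponential covariance on the line. Section 3 applies them to the Matérn model and describes their limits.

## 2. Main results

Let $R$ be compact and let $K_0,K_1$ be continuous. Let $z(\cdot)$ be Gaussian with covariance $K_0$. Denote by $\mathcal L$ the closed linear span of the centered field, with inner product $\langle\cdot,\cdot\rangle=\operatorname{Cov}_0$ and norm $\|\cdot\|$. We take $\mathcal L$ to be infinite dimensional and assume throughout that

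$$\operatorname{Cov}_1(g,g')=a\langle(I+T)g,g'\rangle,\qquad T\text{ compact},\qquad mI\le I+T\le MI, \tag{3}$$

for some $a,m,M>0$. Rescaling $K_1$ changes no predictor, so the proofs take $a=1$.

Let $\lambda_1^+\ge\lambda_2^+\ge\cdots$ be the positive eigenvalues of $T$ and $\lambda_1^-\ge\lambda_2^-\ge\cdots$ those of $-T$. A finite list is continued by zeros. Put

$$\delta_k=\lambda_k^++\lambda_k^-,\qquad \Lambda=\limsup_{k\to\infty}\delta_k^2\log k\in[0,\infty].$$

By the Feldman–Hájek theorem, $K_0$ and $K_1/a$ are compatible exactly when $\sum\delta_k^2<\infty$, and every compatible pair satisfies (3) [Ibragimov and Rozanov (1978), Chapter 3]. In that case $k\delta_k^2\to0$, so $\Lambda=0$.

A *design* is a sequence of observations $\phi_1,\phi_2,\ldots$ in $\mathcal L$. Let $W_N$ be the span of the first $N$, $\Pi_N$ the orthogonal projection onto $W_N$, and $\mathcal F_N$ the $\sigma$-field they generate. For a predictand $h\in\mathcal L$, let $e_i(N)$ be $h$ minus its projection onto $W_N$ under $\operatorname{Cov}_i$, and put $v_N=\|e_0(N)\|^2$. The design is *consistent* if $0<v_N\to0$, and *complete* if $\bigcup W_N$ is dense.

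Kriging with unknown $\beta$ is included. Take for $W_N$ the contrasts among the observations, that is, the linear combinations with mean zero for all $\beta$. Take for $h$ the error of one fixed unbiased predictor of $z(x)$. The conditioning in (2) is then on the contrasts.

Since $e_1-e_0\in W_N$, $\Pi_Ne_0=0$ and $\Pi_N(I+T)e_1=0$, we have

$$e_1-e_0=\Pi_Ne_1=-\Pi_NTe_1,\qquad mv_N\le m\|e_1\|^2\le V_1(e_1)\le Mv_N. \tag{4}$$

The error $e_0(N)$ is independent of $\mathcal F_N$. Hence

$$Q_N=1+D_N^2,\qquad D_N=\{e_1(N)-e_0(N)\}/v_N^{1/2}. \tag{5}$$

Put $\ell_N=E_0D_N^2$, so that (1) says $\ell_N\to0$.

For a consistent design, group the indices into the finite blocks $J_b=\{N:2^{-b-1}<v_N\le2^{-b}\}$. Let $\sigma_b^2$ be the largest $\ell_N$ in a nonempty block, and define

$$n(\sigma)=\#\{b:\sigma_b\ge\sigma\},\qquad \theta=\limsup_{\sigma\downarrow0}\sigma^2\log\{1+n(\sigma)\}.$$

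**THEOREM 1.** *Suppose that (3) holds.*

(a) *For every predictand and every consistent nonrandom design, (1) holds and*

$$\limsup_{N\to\infty}Q_N=1+2\theta\le1+\Lambda/2\quad\text{almost surely}. \tag{6}$$

*In particular, $Q_N\to1$ almost surely if $\delta_k^2\log k\to0$.*

(b) *For every $h\ne0$ there is a complete, consistent, nonrandom design for which $\limsup Q_N=1+\Lambda/2$ almost surely.*

Part (a) covers every sequence of sites allowed by Stein (1988), with no stationarity or spacing condition. Part (b) uses general linear observations, as does the converse of Kirchner and Bolin. An example after the proof attains the bound with point observations.

We use four standard facts about a centered separable Gaussian family $(Y_t)$ with standard deviations at most $\sigma$ [Ledoux and Talagrand (1991), Chapters 3 and 11]. Here and below, $c$ and $C$ are positive constants that may change from line to line.

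- *Dudley's bound.* If the family is covered by $\mathcal N(\varepsilon)$ balls of $L^2$ radius $\varepsilon$, then $E\sup|Y_t|\le C\int_0^\sigma\{\log(1+\mathcal N(\varepsilon))\}^{1/2}d\varepsilon$.
- *Concentration.* If $\sup Y_t$ is finite, it differs from its mean by more than $u$ with probability at most $2\exp(-u^2/2\sigma^2)$.
- *Sudakov's bound.* If $n$ of the variables are pairwise at least $\varepsilon$ apart in $L^2$, their expected maximum is at least $c\varepsilon(\log n)^{1/2}$.
- *Slepian's inequality.* Raising the correlations of standard normal variables makes their maximum stochastically smaller.

**PROOF OF THEOREM 1.** The following lemma comes from the covariance calculation in the lemma of Stein (1988).

**LEMMA.** *Choose one index $N_b$ in each nonempty block. For $i=0,1$ and $g\in\mathcal L$,*

$$\sum_b\langle e_i(N_b),g\rangle^2/v_{N_b}\le C\|g\|^2.$$

**PROOF.** For $b\le b'$, the projection property and (4) give

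$$\operatorname{Cov}_i(e_i(N_b),e_i(N_{b'}))=V_i(e_i(N_{b'}))\le C2^{-b'}.$$

The Gram matrix of $y_b=e_i(N_b)/v_{N_b}^{1/2}$ under $\operatorname{Cov}_i$ therefore has entries at most $C2^{-|b-b'|/2}$, so it is bounded on $\ell^2$. By (3), $\|\sum c_by_b\|^2\le C\sum c_b^2$. The assertion is the dual inequality. □

From now on, let $N_b$ be an index at which $\ell_N=\sigma_b^2$.

*The inequality $\theta\le\Lambda/4$.* Let $T_k$ be the part of $T$ belonging to its first $k-1$ positive and first $k-1$ negative eigenvalues. The spectrum of $T-T_k$ lies in $[-\lambda_k^-,\lambda_k^+]$. Thus $T=T_k+c_kI+T_k'$ with $|c_k|\le\delta_k/2$ and $\|T_k'\|\le\delta_k/2$. By (4),

$$(1+c_k)\Pi_Ne_1=-\Pi_N(T_k+T_k')e_1.$$

Taking norms and dividing by $\|e_1\|$ gives

$$\Big(1-\frac{\delta_k}2\Big)\Big(\frac{\ell_N}{1+\ell_N}\Big)^{1/2}\le\frac{\delta_k}2+\frac{\|T_ke_1(N)\|}{v_N^{1/2}}. \tag{7}$$

Fix $\eta\in(0,1)$. Let $\sigma$ be small, and let $k$ satisfy $\delta_k/2\le(1-\eta)\sigma$. If $\sigma_b\ge\sigma$, the last term of (7) is at least $\eta\sigma/2$ at $N=N_b$. The lemma, applied to the eigenvectors of $T_k$, shows that the squares of these terms have sum at most $Ck$. Hence

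$$n(\sigma)\le Ck/(\eta\sigma)^2. \tag{8}$$

Such a $k$ always exists, so $\sigma_b\to0$ and (1) holds.

If $\Lambda<\Lambda'<\infty$, then for small $\sigma$ we may take $k=\lceil\exp\{\Lambda'/(4(1-\eta)^2\sigma^2)\}\rceil$. Now (8) gives $\theta\le\Lambda'/\{4(1-\eta)^2\}$, and so $\theta\le\Lambda/4$.

*The upper bound for $D_N$.* We have

$$V_i(e_i(N)-e_i(N'))=|V_i(e_i(N))-V_i(e_i(N'))|.$$

On $J_b$, both sequences $V_i(e_i(N))$ are monotone and at most $C2^{-b}$. The block therefore splits into $O(\varepsilon^{-2})$ runs, on each of which $2^{b/2}(e_1-e_0)$ moves by at most $\varepsilon$ in norm. This process has standard deviation at most $\sigma_b$, and its absolute value is at least $|D_N|/\sqrt2$. Dudley's bound gives $E_0\max_{J_b}|D_N|\to0$.

Suppose that $\theta<\theta'<c<u^2/2$, with $u>0$. By concentration, for large $b$,

$$P_0\Big(\max_{J_b}|D_N|>u\Big)\le2\exp(-c/\sigma_b^2).$$

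For large $k$, the $k$th largest of the $\sigma_b$ satisfies $k\le\exp(\theta'/\sigma_{(k)}^2)$. The corresponding bound is at most $2k^{-c/\theta'}$, which is summable. The Borel–Cantelli lemma gives $\limsup D_N^2\le2\theta$.

*The lower bound for $D_N$.* Fix $0<\theta'<\theta$, $\eta\in(0,1)$ and $b_0$. Let $\sigma\to0$ along a sequence on which $n(\sigma)\ge\exp(\theta'/\sigma^2)$. Consider the standard normal variables $D_{N_b}/\sigma_b$ with $b\ge b_0$ and $\sigma_b\ge\sigma$.

The lemma gives $\sum_b\langle D_{N_b},g\rangle^2\le C\|g\|^2$. So each of these variables has correlation above $\eta$ with at most $C/(\eta\sigma)^2$ of them. Greedy selection yields $n'$ variables with pairwise correlations at most $\eta$, where $\log n'\ge(\theta'-o(1))/\sigma^2$.

By Slepian's inequality, their maximum exceeds $(1-\eta)(2\log n')^{1/2}$ with probability tending to one. Therefore $\sup_{b\ge b_0}D_{N_b}\ge(1-\eta)(2\theta')^{1/2}$ almost surely. As $b_0$, $\eta$ and $\theta'$ are arbitrary, (a) follows.

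*A way to steer the error.* Suppose the observations so far span $W$, and the current error $e_0$ is a positive multiple of the unit vector $g$. Let $y_0$ be a unit vector orthogonal to $W$ and $h$. For $0<\varepsilon\le1/2$, put

$$\psi=(1-\varepsilon^2)^{1/2}g-\varepsilon y_0,\qquad y=(1-\varepsilon^2)^{1/2}y_0+\varepsilon g. \tag{9}$$

Observing $\psi$ changes the error to $\varepsilon\|e_0\|y$. Further observations orthogonal to $y$ leave it unchanged.

We use (9) once in each of a sequence of stages, which makes the design consistent. Let $(g_j)$ be dense in $\mathcal L$, and end stage $j$ by observing $g_j-\langle g_j,y\rangle y$. By consistency, $y$ lies in the closure of $\bigcup W_N$. So does $g_j$, and the design is complete.

*Proof of* (b). At the start of stage $j$ we shall have $\dim W\le3(j-1)$. By the min–max principle there are orthonormal $p,q$, orthogonal to $W$ and $h$, with

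$$\langle Tp,p\rangle>\lambda_{3j}^+-1/j,\qquad\langle Tq,q\rangle<-\lambda_{3j}^-+1/j.$$

Put $y_0=(p+q)/\sqrt2$ and $w_j=(p-q)/\sqrt2$, the extremal configuration for the efficiency bound of Cleveland (1971). Then $\langle Ty_0,w_j\rangle>\delta_{3j}/2-1/j$. Observe $w_j$, and apply (9) with $\varepsilon$ so small that the same inequality holds for $y$.

At the end of the stage, $\langle(I+T)e_1,w_j\rangle=0$. Hence

$$\langle Ty,w_j\rangle=-\langle D_N,(I+T)w_j\rangle\le\ell_N^{1/2}(1+\|Tw_j\|).$$

The $w_j$ are orthonormal, so $Tw_j\to0$. Different stages end in different blocks. The stages $J/2\le j\le J$ thus give at least $J/2$ blocks with $\sigma_b\ge(1-o(1))(\delta_{3J}/2-2/J)$. Since $\delta_k$ is monotone, $\limsup\delta_{3J}^2\log J=\Lambda$. Therefore $\theta\ge\Lambda/4$, and (b) follows from (a). □

**EXAMPLE.** Let $R=[0,2]$, $x=1$ and $K_1(s,t)=\min(s,t)$, with mean zero. Let $\mu_k\downarrow0$ with $\mu_{k+1}/\mu_k\to1$. Put $I_k=[1+2^{-k-1},1+2^{-k}]$ and

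$$K_0(s,t)=K_1(s,t)+\sum_{k\ge1}\mu_k\frac{|I_k\cap[0,s]|\,|I_k\cap[0,t]|}{|I_k|}.$$

The nonzero eigenvalues of $T$ are $-\mu_k/(1+\mu_k)$. So (3) holds, and $\Lambda=\limsup\mu_k^2\log k$ can be any value in $[0,\infty]$.

Observe the field at $1\pm2^{-k}$ for $k=1,2,\ldots$. After step $k$, only the increments over $[1-2^{-k},1]$ and $[1,1+2^{-k}]$ matter under either model, and their sum is known. Under $K_0$ they are independent, with variances $2^{-k}$ and $2^{-k}(1+\bar\mu_k)$, where $\bar\mu_k=\sum_{j\ge k}2^{k-j-1}\mu_j\sim\mu_k$.

It follows that $2k\in J_k$ and $\ell_{2k}=\bar\mu_k^2/\{4(1+\bar\mu_k)\}$. By (6), $\limsup Q_N=1+\Lambda/2$ almost surely. In particular, (3) allows $Q_N$ to be unbounded even for point observations and a point predictand.

We now let the observations depend on the data, and take the mean to be zero. In a *sequential design*, $\phi_N$ is chosen from a fixed countable subset of $\mathcal L$ as a measurable function of the values already observed. Countability avoids questions of measurability. We write $g(z)$ for the realized value of $g\in\mathcal L$ when the distinction matters.

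The event $\{\phi_1=g_1,\ldots,\phi_N=g_N\}$ is determined by $g_1(z),\ldots,g_{N-1}(z)$. On this event, conditioning on $\mathcal F_N$ is the same as for the fixed design $g_1,\ldots,g_N$. Thus (4) and (5) hold along each realization. Consistency and completeness are required almost surely.

**THEOREM 2.** *Suppose that (3) holds and the mean is zero.*

(a) *Let $Q_n^*$ be the ratio (2) for predicting $\phi_n$ from the earlier observations, with $Q_n^*=1$ if $\phi_n\in W_{n-1}$. Every sequential design satisfies*

$$\sum_{n\le N}E_0(Q_n^*-1)\le\frac Mm\sum_{k\le N}\delta_k^2=o(N).$$

(b) *If $\sum\delta_k^2<\infty$, then $Q_N\to1$ almost surely for every predictand and every consistent sequential design.*

(c) *If $\sum\delta_k^2=\infty$, then for every $h\ne0$ there is a complete, consistent sequential design with $\limsup Q_N=\infty$ almost surely.*

Part (b) is a form of the Blackwell–Dubins theorem, included to complete the criterion. Part (c) is its converse. Part (a) shows that (3) alone still gives efficiency on average for the quantities actually sampled.

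**PROOF OF THEOREM 2.** Let $u_n$ be the unit vector along $\phi_n-\Pi_{n-1}\phi_n$, or zero if that vector vanishes. Then $\zeta_N=\sum_{n\le N}u_n(z)Tu_n$ is an $\mathcal L$-valued martingale. The nonzero $u_n$ are orthonormal along each realization, so Ky Fan's maximum principle gives

$$E_0\|\zeta_N\|^2=E_0\sum_{n\le N}\|Tu_n\|^2\le\sum_{k\le N}\delta_k^2. \tag{10}$$

By (4), for every predictand,

$$D_N=-\langle e_1(N),\zeta_N\rangle/v_N^{1/2}. \tag{11}$$

For (a), let $y_n$ be the $K_1$ error in predicting $\phi_n$, scaled so that $V_1(y_n)=1$, or zero. By (4) and (11), $Q_n^*-1\le M\langle y_n,\zeta_{n-1}\rangle^2$. The vector $y_n$ is $\mathcal F_{n-1}$-measurable, so

$$E_0\langle y_n,\zeta_{n-1}\rangle^2\le E_0\langle y_n,\zeta_N\rangle^2.$$

The nonzero $y_n$ are orthonormal under $\operatorname{Cov}_1$, whence $\sum_n\langle y_n,\zeta_N\rangle^2\le\|\zeta_N\|^2/m$. Now apply (10).

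For (b), (10) shows that $\zeta_N$ converges in norm almost surely. The bounded vectors $e_1(N)/v_N^{1/2}$ lie in the closure of $\bigcup W_n$ and are $\operatorname{Cov}_1$-orthogonal to $W_N$. They therefore tend weakly to zero, and (11) gives $D_N\to0$.

For (c), we proceed in stages, each offering finitely many choices. At stage $j$, let $F$ be the span of $h$ and all observations that could have been made earlier. The compression of $T$ to $(F+TF)^\perp$ is compact and is not Hilbert–Schmidt.

Choose orthonormal eigenvectors $p_1,\ldots,p_n$ of this compression, with nonzero eigenvalues $\mu_i$ and with $\sum\mu_i^2$ as large as we please. Choose $n$ further orthonormal eigenvectors $q_i$ whose eigenvalues have absolute value at most $\min|\mu_i|/2$. Put

$$y_i=\frac{p_i+q_i}{\sqrt2},\qquad w_i=\frac{p_i-q_i}{\sqrt2},\qquad\tau_i=\frac{\operatorname{Cov}_1(y_i,w_i)}{V_1(w_i)}.$$

Then $|\mu_i|/(4M)\le|\tau_i|\le\|T\|/m$. Under both covariances, the pairs $(y_i,w_i)$ are orthogonal to one another and to $F$.

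Observe $w_1,\ldots,w_n$. Then apply (9) with

$$y_0=|\tau|^{-1}\sum_i\operatorname{sign}\{w_i(z)\}\,\tau_iy_i,\qquad|\tau|^2=\sum_i\tau_i^2.$$

Just after $\psi$ is observed, $-D_N$ is the $K_1$ predictor of $y$. As $\varepsilon\to0$, we have $y\to y_0$ and $\psi\to g\in F$ in each of the finitely many cases. Hence $-D_N$ converges in probability to

$$|\tau|^{-1}\sum_i\tau_i^2|w_i(z)|.$$

This variable has mean $(2/\pi)^{1/2}|\tau|$ and variance at most $\|T\|^2/m^2$. Taking $|\tau|$ large and then $\varepsilon$ small gives $P_0(|D_N|<j)\le2^{-j}$. End the stage as described after (9). The Borel–Cantelli lemma proves (c). □

The failure in part (c) also occurs with point observations of ordinary stationary fields. The predictand in the next theorem is the spatial integral considered by Stein (1988).

**THEOREM 3.** *Let $R$ be the closure of a bounded nonempty open set, and let the mean be zero. Let $K_0,K_1$ have continuous positive spectral densities $S_0,S_1$ such that, as $|\omega|\to\infty$,*

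$$|\omega|^{2s}S_1(\omega)\to c_1,\qquad|\omega|^\gamma\{S_0(\omega)/S_1(\omega)-c_0\}\to\kappa,$$

*where $s>d/2$, $\kappa\ne0$ and $\gamma,c_0,c_1>0$.*

(a) *Condition (3) holds with $\Lambda=0$. If $\gamma>d/2$, then also $\sum\delta_k^2<\infty$.*

(b) *Let $h=\int_Rz(t)\,dt$ and $\gamma\le d/2$. There is a sequential design of point observations, dense in $R$, for which $\limsup Q_N>1$ almost surely. If $\gamma<d/2$, the upper limit is infinite.*

**PROOF OF THEOREM 3.** By rescaling, take $c_0=c_1=1$. We write $u(t)=\int e^{i\omega\cdot t}\hat u(\omega)\,d\omega$, so that $\hat K_i=S_i$. The ratio $S_1/S_0$ is bounded away from zero and infinity, which gives the bounds in (3).

For $g=\sum a_jz(t_j)$, put $\tilde g(\omega)=\sum a_je^{i\omega\cdot t_j}$. Take $\chi\in C_c^\infty$ equal to one on $R$. Then $\tilde g(\omega)=\int\tilde g(\nu)\hat\chi(\nu-\omega)\,d\nu$. Since $S_0$ is comparable to $(1+|\omega|)^{-2s}$, the Cauchy–Schwarz inequality gives $|\tilde g(\omega)|^2S_0(\omega)\le C\|g\|^2$.

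This bound extends to $\mathcal L$. Thus $\sum_k|\tilde p_k|^2S_0\le C$ for every orthonormal sequence $(p_k)$. By Jensen's inequality, for $q\ge1$,

$$\sum_k|\langle Tp_k,p_k\rangle|^q\le C\int|S_1/S_0-1|^q\,d\omega.$$

The integral is finite when $q\gamma>d$. So $T$ is compact and $\sum\delta_k^q<\infty$ for such $q$, which proves (a).

For (b), each stage observes the field outside many small holes, and then uses the data to decide which holes to fill. Let $X$ be the finite, nonrandom set of sites from earlier stages. Fix a closed cube in the interior of $R$ and a large number $L$.

The holes $B_1,\ldots,B_n$ are the open balls of radius $\rho$ centered at the points $t_i$ of $L\rho\mathbb Z^d$ in the cube, omitting those that meet $X$. For small $\rho$, $n$ is comparable to $(L\rho)^{-d}$. For $I\subset\{1,\ldots,n\}$, put $Z_I=R\setminus\bigcup_{i\in I}B_i$, and let $Z_*$ be $R$ with all the holes removed.

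Let $e_I$ be the $K_1$ error in predicting $h$ from the field on $Z_I$. Let $Y_I$ be the true conditional mean of $e_I$ given the field on $Z_*$. Put $A_\rho=n^{1/2}\rho^{s+d/2}$. We claim that, for large fixed $L$ and small $\rho$,

$$\|e_I\|\le CA_\rho,\qquad\|Y_I-Y_J\|\ge c\rho^\gamma A_\rho\quad\text{if }|I\triangle J|\ge n/4. \tag{12}$$

In proving this, constants do not depend on $X$, $L$ or $\rho$, and $o(1)$ refers to $\rho\to0$.

*The shape of $e_I$.* Let $\mathcal H$ be the reproducing kernel space of $K_1$ on $\mathbb R^d$, with $\|u\|_{\mathcal H}^2=\int|\hat u|^2/S_1$. The function $u_I=\operatorname{Cov}_1(e_I,z(\cdot))$ has squared norm $V_1(e_I)$. It represents the functional $u\mapsto\int_Ru$ on the subspace of functions vanishing on $Z_I$.

Each member of that subspace splits as $u=u_\infty+\sum_{i\in I}u_i$, where $u_\infty$ vanishes on $R$ and $u_i$ vanishes outside $B_i$.

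Put $[u,v]=\int\hat u\,\overline{\hat v}\,|\omega|^{2s}d\omega$. The Poincaré inequality and scaling give $\|u_i\|_{L^2}^2\le C\rho^{2s}[u_i,u_i]$. For functions with separated supports, $[u,v]$ is a constant multiple of $\iint u(t)v(t')|t-t'|^{-d-2s}dt\,dt'$; the constant is zero for integer $s$. Hence

$$|[u_i,u_j]|\le C\Big(\frac{\rho}{|t_i-t_j|}\Big)^{d+2s}[u_i,u_i]^{1/2}[u_j,u_j]^{1/2}\qquad(i\ne j).$$

The holes stay a fixed distance from the complement of $R$. So $u'=\sum u_i$ satisfies $|[u',u_\infty]|\le C\|u'\|_{L^2}\|u_\infty\|_{L^2}$.

Also, for each $\varepsilon>0$, $|S_1^{-1}-|\omega|^{2s}|\le\varepsilon S_1^{-1}+C_\varepsilon$. Since $\|u'\|_{L^2}^2\le C\rho^{2s}\sum[u_i,u_i]$, these estimates combine to give

$$\|u\|_{\mathcal H}^2=\{1+O(L^{-1})+o(1)\}\Big(\|u_\infty\|_{\mathcal H}^2+\sum_i[u_i,u_i]\Big), \tag{13}$$

uniformly in $u$ and $I$.

Let $U$ be the function supported in the closed unit ball with $[U,v]=\int v$ for every $v\in\mathcal H$ supported there. Then $\int U=[U,U]>0$. Put $U_i(t)=\rho^{2s}U((t-t_i)/\rho)$, so that $[U_i,U_i]=\rho^{d+2s}[U,U]$.

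For the quadratic form in the last factor of (13), the representer of $\int_Ru$ is $\sum_{i\in I}U_i$. Therefore

$$\Big\|u_I-\sum_{i\in I}U_i\Big\|_{\mathcal H}\le\{C/L+o(1)\}A_\rho. \tag{14}$$

This proves the first part of (12).

*Separation of the $Y_I$.* Let $G$ be the Riesz potential with $\hat G=|\omega|^{-\gamma}\hat U$. It is smooth outside the unit ball. Since $\int U>0$ and $0<\gamma<d$, we have $G(t)\sim c|t|^{\gamma-d}$ at infinity. In particular, $G$ is not a polynomial along the first coordinate axis beyond the ball.

Fix an integer $l\ge s+\gamma+1$. We can then choose $\Phi_0\in C_c^\infty(\{|t|>1\})$ so that $\Phi=\partial_1^l\Phi_0$ has $\int\Phi G\ne0$. Integration by parts shows that

$$\Psi(x)=\int\Phi(t-x)G(t)\,dt=O(|x|^{-d-1}),\qquad\Psi(0)\ne0.$$

Put $\epsilon_i=1_I(i)-1_J(i)$ and $w(t)=\rho^{-d}\sum_i\epsilon_i\Phi((t-t_i)/\rho)$. For large $L$ and small $\rho$, the summands have disjoint supports in $Z_*$.

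We have $w=\rho^l\partial_1^lw_0$, where both $w$ and $w_0$ have squared $L^2$ norm at most $Cn\rho^{-d}$. Splitting the frequencies at $|\omega|=1/\rho$ gives

$$\int|\hat w|^2|\omega|^{-2q}d\omega\le Cn\rho^{2q-d}\qquad(0\le q\le l). \tag{15}$$

Thus $g=\int w(t)z(t)\,dt$ has $\|g\|\le Cn^{1/2}\rho^{s-d/2}$.

Let $r=S_0/S_1-1$, and let $\mathcal M$ be the Fourier multiplier with symbol $r$. Then $\operatorname{Cov}_0(e_I,z(\cdot))=u_I+\mathcal Mu_I$. Since $u_I$ vanishes on $Z_*$,

$$\langle Y_I-Y_J,g\rangle=\int w\,\mathcal M(u_I-u_J).$$

We make two replacements in this integral. First replace $u_I-u_J$ by $\sum\epsilon_iU_i$. By (14), and (15) with $q=s+\gamma$, this changes the integral by at most $\{C/L+o(1)\}n\rho^{2s+\gamma}$.

Next replace $r$ by $\kappa|\omega|^{-\gamma}$. For each $\varepsilon>0$, the difference of the symbols is at most $\varepsilon|\omega|^{-\gamma}+C_\varepsilon|\omega|^{-\gamma-1}$. Also, $\|\sum\epsilon_iU_i\|_{L^2}\le Cn^{1/2}\rho^{2s+d/2}$. By (15), this change is $o(n\rho^{2s+\gamma})$.

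What remains is

$$\kappa\rho^{2s+\gamma}\sum_{i,j}\epsilon_i\epsilon_j\Psi\Big(\frac{t_j-t_i}\rho\Big)=\kappa\rho^{2s+\gamma}\{\Psi(0)|I\triangle J|+O(n/L)\}.$$

Fixing $L$ large and dividing by $\|g\|$ proves (12).

*The sampling rule.* Replace $Z_*$ and the $Z_I$ by finite subsets $X_*\subset X_I$, with $X\subset X_*$. As these subsets increase and become dense, the errors and conditional means converge in $\mathcal L$. We may therefore assume that (12) holds for the finite sets, and that every point of $R$ is within $2\rho$ of $X_*$.

The bounded vectors $e_I/A_\rho$ are $\operatorname{Cov}_1$-orthogonal to the field on $X_*$. By mean square continuity they tend weakly to zero as $\rho\to0$, uniformly in $I$. Compactness of $T$ and (4) show that the difference $e_1-e_0$ for the sites $X_I$ has norm $o(A_\rho)$.

This difference is $Y_I+Y_I'$, where $Y_I'$ is independent of the observations on $X_*$. Hence both terms have norm $o(A_\rho)$.

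Observe $X_*$, choose $\hat I$ to maximize $Y_I$, and observe the rest of $X_{\hat I}$. By greedy selection and Hoeffding's inequality, there are at least $e^{n/8}$ sets $I$ with pairwise symmetric differences of size at least $n/4$. Sudakov's bound, (12) and concentration give

$$Y_{\hat I}\ge\{cn^{1/2}\rho^\gamma-o_p(1)\}A_\rho.$$

Independence gives $Y_{\hat I}'=o_p(A_\rho)$, and (12) gives $v_N^{1/2}\le CA_\rho$. At this moment, therefore, $|D_N|\ge c'\rho^{\gamma-d/2}$ with probability tending to one. The constant $c'>0$ does not depend on $X$.

Finish the stage by observing all of $\bigcup_IX_I$, so that the set of sites is again nonrandom. At stage $j$, take $\rho\le1/j$ so small that the exceptional probability is at most $2^{-j}$. The sites are dense, so $v_N\to0$. Also $v_N>0$, because $S_0>0$. The Borel–Cantelli lemma proves (b). □

For some working models, point predictands do not need compatibility even under sequential sampling. The next theorem gives almost sure efficiency, sequential sampling and uniformity in the prediction site together, under the condition of Theorem 1.

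**THEOREM 4.** *Let $R$ be a compact interval and let the mean be zero. Let $K_1(s,t)=e^{-\alpha|s-t|}$ with $\alpha>0$, or $K_1(s,t)=\min(s,t)$ with $R\subset[0,\infty)$. Let $K_0$ be any covariance satisfying (3) with $\Lambda=0$. Write $Q_N(x)$ for the ratio (2) with predictand $z(x)$. For every sequential design of point observations that is almost surely dense in $R$,*

$$\sup_xQ_N(x)\to1\quad\text{almost surely},$$

*where the supremum is over all $x\in R$ with nonzero prediction error variance.*

**PROOF OF THEOREM 4.** We have $e^{-\alpha|s-t|}=e^{-\alpha s}e^{-\alpha t}\min(e^{2\alpha s},e^{2\alpha t})$. Rescaling and reindexing the field therefore reduces the problem to $K_1=\min$ and $a=1$. Set $z(0)=0$. For $I=[s,t]$, put $\chi_I=\{z(t)-z(s)\}/|I|^{1/2}$, and let

$$G_\delta=\sup\{|(T\chi_I)(z)|:I\subset R,\ |I|\le\delta\}.$$

We first show that $E_0G_\delta\to0$ as $\delta\to0$.

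For a dyadic interval $A$, let $\mathcal C_A$ consist of the $\chi_I$ with $I\subset R$, left endpoint in $A$, and $|A|/2<|I|\le|A|$. Each class is covered by $O(\varepsilon^{-4})$ balls of radius $\varepsilon$. Put $\tau_A=\sup_{\mathcal C_A}\|T\chi\|$.

Suppose that $V_1(g)=1$, and that $n$ classes each contain an element with $|\operatorname{Cov}_1(\chi,g)|\ge\eta$. Since $\operatorname{Cov}_1(\chi_I,\chi_J)=|I\cap J|/(|I||J|)^{1/2}$, an element has covariance above $\eta^2/2$ with members of only $O(\eta^{-4})$ classes.

We can thus select $n'\ge c\eta^4n$ of these elements with pairwise covariances at most $\eta^2/2$. Adding them with suitable signs gives $(n'\eta)^2\le n'+n'^2\eta^2/2$. Hence $n\le C\eta^{-6}$.

Given a small $\sigma$, choose $k$ with $\delta_k\le m^{1/2}\sigma/2$. Since $\Lambda=0$, we can take $\log k=o(\sigma^{-2})$. If $\tau_A\ge\sigma$, some $\chi\in\mathcal C_A$ has $\|T_k\chi\|\ge\sigma/3$. Its covariance under $K_1$ with one of fewer than $2k$ normalized eigenvectors of $T$ is then at least $c\sigma k^{-1/2}$ in absolute value. Therefore

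$$\#\{A:\tau_A\ge\sigma\}\le Ck^4\sigma^{-6}=\exp\{o(\sigma^{-2})\}.$$

As in the proof of Theorem 1, $\sum_A\exp(-c/\tau_A^2)<\infty$ for every $c>0$. Dudley's bound and concentration now give, for each $u_0>0$ and small $\delta$,

$$E_0G_\delta\le u_0+\sum_{|A|\le2\delta}\int_{u_0}^\infty2\exp(-u^2/8\tau_A^2)\,du.$$

The sum tends to zero with $\delta$, so $E_0G_\delta\to0$.

Now let $p$ and $q$ be the distances from $x$ to the nearest sites on its left and right. Count $0$ as a site, and put $q=\infty$ if there is none on the right. Then

$$\frac{e_1}{V_1(e_1)^{1/2}}=\Big(\frac q{p+q}\Big)^{1/2}\chi_{[x-p,x]}-\Big(\frac p{p+q}\Big)^{1/2}\chi_{[x,x+q]},$$

where the right side is read as $\chi_{[x-p,x]}$ if $q=\infty$.

Fix $\delta>0$. For large $N$, uniformly in $x$, the intervals that occur lie in $R$ and have length at most $\delta$. The one exception is $[0,x]$ when $0\notin R$, and its coefficient is then at most $\delta$. In that case put $G^*=\sup_{x\in R}|(T\chi_{[0,x]})(z)|$, which is integrable by Dudley's bound. Otherwise put $G^*=0$.

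By (4), first for rational $x$ and then by continuity,

$$\sup_x|D_N(x)|\le C\,E_0(G_\delta+\delta G^*\mid\mathcal F_N)$$

for all large $N$. The martingale on the right converges almost surely. The mean of its limit tends to zero with $\delta$, which proves the theorem. □

The condition $\Lambda=0$ in Theorem 4 cannot be replaced by any positive bound on $\Lambda$. In the example, sites added outside $[1-2^{-k},1+2^{-k}]$ after step $k$ change neither predictor of $z(1)$, so that design can be made dense.

## 3. Discussion

Consider the Matérn spectral densities

$$S_i(\omega)=b_i(\alpha_i^2+|\omega|^2)^{-\nu-d/2},\qquad i=0,1,$$

with a common smoothness $\nu>0$ and different positive $\alpha_0,\alpha_1$. They are compatible up to a scale factor for $d\le3$ [Zhang (2004)], but not for $d\ge4$ [Anderes (2010) and Bolin and Kirchner (2023)]. The mean square theory does not distinguish these cases, since (1) holds in every dimension.

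Theorem 3 applies with $\gamma=2$. With a consistent sequence of sites fixed in advance, the wrong range parameter is asymptotically harmless for almost every realization, in every dimension. With a known mean and dense sequential sampling, it is always asymptotically harmless for the spatial integral exactly when $d\le3$. For $d\ge5$, the conditional inefficiency can be unbounded.

The criterion $Q_N\to1$ also governs prediction intervals. Along a consistent design, $e_1(N)/\|e_1(N)\|$ tends weakly to zero. So (3) and (4) give $V_1(e_1(N))/(av_N)\to1$. The normal predictive distributions under $K_0$ and $K_1/a$ therefore merge in total variation exactly when $D_N\to0$. By Theorem 1, intervals computed from $K_1/a$ along a consistent nonrandom design have asymptotically correct conditional coverage whenever $\Lambda=0$, even if the two measures are singular.

These results have limits. Unlike (1), the almost sure statements use the Gaussian assumption, and $K_1$ is fixed, not estimated. The converses in Theorems 1 and 2 allow general linear observations. Theorem 4 shows that a smaller class of observations and predictands can lower the requirement. We have not determined the exact condition for a point predictand under sequential point sampling of a general Matérn field.

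## 4. Conclusions

For Gaussian fields, the condition that gives mean square efficiency does not guarantee efficiency on the realization observed. Under that condition, with a fixed predictand and a consistent nonrandom design, the worst upper limit of the conditional error ratio is exactly $1+\Lambda/2$. Almost sure efficiency thus needs only logarithmic decay of the eigenvalues, far less than compatibility.

When the mean is known and arbitrary linear observations may depend on the data, compatibility up to scale is necessary as well as sufficient. For the spatial integral of a field with the power-tail spectra of Theorem 3, this remains true when only point observations are allowed.
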